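# A sharp actuator-density threshold for modal stabilization of three interconnected semilinear reaction-diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitsos, Katz and Fridman stabilized a cascade of three semilinear reaction-diffusion PDEs by a high-gain modal feedback, under a growth condition on the $N$ actuator shapes. We determine how far this condition can be relaxed, for Dirichlet boundary conditions and large $N$. Let the shapes be the indicators of a partition that follows a positive, even, periodic, analytic density $\rho$, with conjugate function $\tilde\rho$. The growth condition then fails exponentially unless $\rho$ is constant. Nevertheless, if $|\tilde\rho|<\rho$, the same feedback with a high-gain parameter of order $N^2$ tolerates all pointwise triangular nonlinearities with Lipschitz constants up to order $N^2$. If $|\tilde\rho|>\rho$ somewhere, then for every parameter above a constant times $N^2$, a term $a(x)z_1$ with an exponentially small coefficient destabilizes the loop. For $\rho=1+\varepsilon\cos kx$ the threshold is $\varepsilon=1/\sqrt2$. For general shapes, allowed to depend on $N$, the exponent in the growth condition can be raised from $\beta<1$ to $\beta<2$. At $\beta=2$ stabilization can be impossible for every control.

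## I. Introduction

Modal controllers for parabolic PDEs act on finitely many modes, but their actuators also excite all the others. An unknown nonlinearity returns this spillover to the controlled modes. The placement of the actuators therefore limits the nonlinearities that can be tolerated.

For scalar equations, Kunisch and Rodrigues [3] measured spillover by the $L^2$ norm of the oblique projection $\Pi$ onto the actuator span along the higher modes. Their stability condition compares $\|\Pi\|^2$ with the first uncontrolled eigenvalue. Rodrigues and Sturm [4] proved that this norm stays bounded for certain equally spaced actuators, and Rodrigues [5] used such bounds for semilinear equations.

For underactuated cascades with distinct diffusion coefficients, Kitsos, Katz and Fridman [1] extended the linear design of [2] to an unknown Lipschitz nonlinearity in the actuated equation. Nonlinearities in the other two equations must be sufficiently small. They impose a growth condition on the shapes, which again bounds $\|\Pi\|$, and leave open which shapes satisfy it [1, Remark 2]. Their example uses indicators of equal subintervals.

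The present work studies the controller of [1] on unequal subintervals distributed with a density $\rho$. For every nonconstant analytic $\rho$, the norm $\|\Pi\|$ grows exponentially, so the criteria above no longer help. We show that for pointwise nonlinearities this norm does not decide robustness. The deciding condition is whether $\rho+i\tilde\rho$ stays in the sector $|\arg|<\pi/4$. If it does, the admissible Lipschitz constant has the optimal order $N^2$, in all three equations. If it leaves the closed sector, that constant is exponentially small. To our knowledge, neither side of this threshold was known. We also find the optimal exponent in the growth condition for general shapes.

Several tools are classical. The growth of $\|\Pi\|$ is a form of the Runge phenomenon, which we analyze by Hermite's contour formula [7]. We also use exponentially weighted energy estimates [8], wave-packet quasimodes [9], and Tannenbaum's conformal map for gain margins [10]. The main new steps are a weighted Poincaré inequality for the uncontrolled modes and the conversion of a quasimode into a real destabilizing coefficient.

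Section II states the problem. Section III contains the analysis and the results, Theorems 1 and 2. Section IV gives examples, and Section V concludes.

*Notations:* $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,\pi)$. For a weight $W$, we put $\langle v,w\rangle_W=\langle Wv,Ww\rangle$, and $\|\cdot\|_W$ is the associated norm or operator norm. Positive constants $c,C$ may change from line to line. They depend only on the data $\rho,D,Q_0,K$ below and on any subscript, and $\asymp$ denotes two-sided bounds with such constants. Throughout, $N$ is sufficiently large.

## II. Problem formulation

Consider, for $t>0$ and $x\in(0,\pi)$,
$$
z_t=Dz_{xx}+Q_0z+f(z)+B\sum_{j=1}^Nb_j(x)u_j(t),\qquad z(t,0)=z(t,\pi)=0. \tag{1}
$$
Here $z=\operatorname{col}\{z_1,z_2,z_3\}$, $D=\operatorname{diag}\{d_1,d_2,d_3\}\succ0$ and $B=\operatorname{col}\{1,0,0\}$. The matrix $Q_0$ has exactly two nonzero entries, $q_{2,1}$ and $q_{3,2}$. The shapes $b_j\in L^2(0,\pi)$ may depend on $N$.

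**Assumption 1.** *Each $f_i$ depends only on $z_i,\dots,z_3$, vanishes at zero, and is $\ell$-Lipschitz in $L^2$.*

We call $f$ *pointwise* if $f_i(z)(x)=f_i(x,z_i(x),\dots,z_3(x))$, where $f_i$ is measurable in $x$ and $\ell$-Lipschitz in the other variables.

**Remark 1.** The upper triangular reaction term $Q_1z$ of [1] is pointwise and satisfies Assumption 1. The controller does not use $Q_1$, so we include this term in $f$.

Let $A=-\partial_x^2$ with Dirichlet conditions. Its eigenpairs are $\lambda_n=n^2$ and $\varphi_n=\sqrt{2/\pi}\sin nx$. Let $P$ be the orthogonal projection onto $\mathcal T_N=\operatorname{span}\{\varphi_n\}_{n\le N}$, and let $\mathcal B=(\langle b_j,\varphi_n\rangle)_{n,j\le N}$. If $\mathcal B$ is invertible, $\Pi$ denotes the projection onto $\operatorname{span}\{b_j\}$ along $\ker P$. Thus $P\Pi=P$ and $\Pi P=\Pi$.

Fix a real polynomial row vector $K(\mu)$ such that $Q_0+BK(0)$ is Hurwitz. We study the feedback
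$$
u:=\sum_{j=1}^Nb_ju_j=\gamma\,\Pi K(A/\gamma)P\zeta,\qquad \zeta=\operatorname{col}\{z_1,\gamma z_2,\gamma^2z_3\},\quad\gamma\ge1. \tag{2}
$$
The law [1, (23), (25)] is the case $K(\mu)=[K_0-G(\mu)]T(\mu)$, where $G(\mu),T(\mu)$ are the matrices $G_n,T_n$ of [1] with $\mu$ in place of $\lambda_n$. The closed loop has unique global solutions, which are classical for $t>0$ [13]. It is called stable if, for some $M,\delta>0$, all solutions satisfy
$$
\|z(t)\|\le Me^{-\delta t}\|z(0)\|. \tag{3}
$$

The growth condition [1, Assumption 3] is that $\mathcal B$ is invertible and
$$
\Sigma_N:=|\mathcal B^{-1}|^2\sum_{j=1}^N\|(I-P)b_j\|^2\le\eta\lambda_{N+1}^\beta \tag{4}
$$
for fixed $\eta>0$ and $\beta<1$. By the Cauchy–Schwarz inequality, $\|\Pi\|^2\le1+\Sigma_N$. Except where general shapes are mentioned, we assume the following instead.

**Assumption 2.** *The function $\rho(x)=1+\sum_{k\ge1}\rho_k\cos kx$ is positive and real analytic on $\mathbb R$. The shape $b_j$ is the indicator of $I_j=[x_{j-1},x_j]$, where*
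$$
\theta(x_j)=j\pi/N,\qquad\theta(x)=\int_0^x\rho(y)\,dy .
$$

The conjugate function of $\rho$ is $\tilde\rho(x)=\sum_{k\ge1}\rho_k\sin kx$.

**Problem 1.** *Determine the size of $\ell_{\rm pt}$, the supremum of those $\ell$ for which (1), (2) is stable for every pointwise $f$ satisfying Assumption 1. Do the same for $\ell_{\rm all}$, defined using all $f$ satisfying Assumption 1.*

Note that
$$
\ell_{\rm all}\le\ell_{\rm pt}\le d_1(N+1)^2, \tag{5}
$$
since $f=Bd_1\lambda_{N+1}z_1$ produces a nonzero equilibrium in mode $N+1$.

## III. Robustness analysis

We first find a weight in which $\Pi$ is uniformly bounded. For $\operatorname{Im}\tau\ge0$, put
$$
\Phi(\tau)=\tau+\sum_{k\ge1}\frac{\rho_k}{ik}e^{ik\tau},\qquad \omega=\Phi',\qquad E=e^{iN\Phi}.
$$
On the real axis, $\omega=\rho+i\tilde\rho$ and $\Phi=\theta+iV$, where $V$ is even and periodic and $V'=\tilde\rho$. Define
$$
W=e^{NV},\qquad \nu=\max V-\min V,
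$$
so that $E=e^{iN\theta}/W$. The function $e^{-iN\tau}E(\tau)$ is a zero-free analytic function of $e^{i\tau}$ on the closed unit disc. By the minimum principle, $\operatorname{Re}\omega\ge\min\rho$ in the upper half-plane.

Define $m_j\in I_j$ by $\theta(m_j)=(j-\frac12)\pi/N$, and put $W_j=W(m_j)$. Then $|I_j|\asymp1/N$, and $W\asymp W_j$ on $I_j$.

**Lemma 1.** *A suitable real multiple $S$ of $\sin\tau\prod_{j=1}^{N-1}(\cos\tau-\cos x_j)$ satisfies*
$$
S^{(k)}=N^kW\left(\operatorname{Im}\big[(\tilde\rho+i\rho)^ke^{iN\theta}\big]+O(1/N)\right)\quad\text{on }\mathbb R,\quad k=0,1,2. \tag{6}
$$
*For real $m,y$ with $|\sin N\theta(m)|\ge\frac12$,*
$$
|S(m+iy)|\ge cW(m)e^{cN|y|}. \tag{7}
$$
*Moreover, $\alpha_j:=\frac1{2\pi}\int_{\mathbb R}S(m_j+iy)^{-1}dy$ satisfies $|\alpha_j|\asymp1/(NW_j)$.*

*Proof.* Choose $\epsilon>0$ so that $\rho$ and $V$ are analytic and $\operatorname{Re}\rho\ge c$ on $|\operatorname{Im}\tau|\le2\epsilon$. There, $\operatorname{Im}\theta(x+iy)\ge cy$ for $y\ge0$. Hence $\sin N\theta$ has exactly the zeros of $S$ in this strip, and $h=S/(W\sin N\theta)$ is even, periodic, analytic and zero-free. We have
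$$
SE=\tfrac i2\,h\,(1-e^{2iN\theta}). \tag{8}
$$
Thus $h'/h=(SE)'/(SE)+O(e^{-cN})$ on $\operatorname{Im}\tau=2\epsilon$.

The function $SE$ is a zero-free analytic function of $e^{i\tau}$ in the open unit disc, so $(SE)'/(SE)$ has only positive frequencies. The $n$th Fourier coefficient of $h'/h$ is therefore $O(e^{-cN-2\epsilon|n|})$ for $n\le0$. Since $h'/h$ is odd, this holds for all $n$. Normalizing $h(0)=1$, we get $h=1+O(e^{-cN})$ on $|\operatorname{Im}\tau|\le\epsilon$. This gives (6).

By (8) and the maximum principle, $SE=i/2+O(e^{-cN})$ for $\operatorname{Im}\tau\ge\epsilon$. For $0\le y\le\epsilon$,
$$
e^{2iN\theta(m+iy)}=e^{2iN\theta(m)}e^{-p},\qquad p=2N\int_0^y\rho(m+is)\,ds .
$$
Here $|\operatorname{Im}p|\le C\operatorname{Re}p$ and $|1-e^{2iN\theta(m)}|\ge1$, so the last factor in (8) is bounded away from zero. Hence $|SE|(m+iy)\ge c$ for all $y\ge0$. Now $\operatorname{Re}\omega\ge c$ gives (7) for $y\ge0$, and conjugation gives it for $y<0$.

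Finally, $S(m_j+iy/N)/W_j=\pm e^{i\tilde\rho y}\cosh(\rho y)+o(1)$, with $\rho,\tilde\rho$ evaluated at $m_j$. The error is uniform in $j$ and locally uniform in $y$. Using (7) for domination,
$$
2\pi NW_j|\alpha_j|=\frac{\pi}{\rho\cosh(\pi\tilde\rho/(2\rho))}+o(1).\qquad\blacksquare
$$

Introduce the kernel
$$
\mathcal K(\tau,y)=\frac{\sin y}{\cos\tau-\cos y}=\frac12\cot\frac{y-\tau}2+\frac12\cot\frac{y+\tau}2 .
$$

**Lemma 2.** *The matrix $\mathcal B$ is invertible, and $\Pi w=\sum_jb_j\langle H_j,w\rangle$ with $H_j\in\mathcal T_N$. For $y\in[0,\pi]$ and $d=|y-m_j|$,*
$$
|H_j(y)|\le\frac{CW(y)}{W_j(d+1/N)}. \tag{9}
$$
*If $d\ge1/N$ and $k=0,1$, then*
$$
H_j^{(k)}(y)=-\alpha_j\mathcal K(m_j,y)S^{(k+1)}(y)+O\!\left(\frac{N^{k-1}W(y)}{W_jd^2}\right). \tag{10}
$$
*Furthermore, $\|\Pi\|_W\le C$.*

*Proof.* For $m$ in the interior of $I_j$ and $y\ne m$, set
$$
Y(y)=\frac1{2\pi i}\int_{m-i\infty}^{m+i\infty}\frac{\mathcal K(\tau,y)}{S(\tau)}\,d\tau .
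$$
The integrand is odd in $\tau$, so $Y$ is half the sum of the residues in $|\operatorname{Re}\tau|<m$. This gives
$$
S(y)Y(y)=L_j(y)-\mathbf 1_{\{y<m\}},
$$
where $L_j$ is a linear combination of the functions $S(y)\mathcal K(x_n,y)$, $0\le n<j$. Thus $L_j$ is a cosine polynomial of degree at most $N$, independent of $m$. Since $S(x_n)=0$, we have $L_j(x_n)=\mathbf 1_{\{n<j\}}$. Consequently $H_j:=-L_j'=-(SY)'$ belongs to $\mathcal T_N$ and satisfies $\langle H_j,b_n\rangle=\delta_{jn}$. This proves the first assertion.

Take $m=m_j$. On the line of integration, the derivatives of $\mathcal K$ of order $k\le2$ are $O(d^{-k-1})$. By (7),
$$
Y=\alpha_j\mathcal K(m_j,y)+O\!\left(\frac1{W_jN^2d^2}\right),\qquad Y^{(k)}=O\!\left(\frac1{W_jNd^{k+1}}\right).
$$
Together with (6), this proves (10), and also (9) for $d\ge1/N$. For $d<1/N$, choose $m\in I_j$ with $|\sin N\theta(m)|\ge\frac12$ and $|m-y|\ge c/N$. The same bounds on $Y,Y'$, with $|m-y|$ in place of $d$, give (9).

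By (9) and (10), the kernel of $W\Pi W^{-1}$ has the form
$$
p_1(x)p_2(y)\mathcal K(x,y)\mathbf 1_{\{|x-y|>C/N\}}+O\!\left(\frac N{(1+N|x-y|)^2}\right).
$$
Here $p_1=-N\alpha_jW$ on $I_j$ and $p_2=S'/(NW)$ are uniformly bounded. Also,
$$
\mathcal K(x,y)=\frac1{y-x}+O\!\left(\frac1{x+y}+\frac1{2\pi-x-y}\right).
$$
The uniform $L^2$ bound for truncated Hilbert transforms, Hilbert's inequality and Young's inequality now give $\|\Pi\|_W\le C$. ∎

We also need weighted Bernstein and Poincaré inequalities. Put $E_0=E$ and
$$
E_j(\tau)=E(\tau)\big(1-e^{i(\tau-m_j)-1/N}\big)\big(1-e^{i(\tau+m_j)-1/N}\big),\qquad1\le j\le N.
$$

**Lemma 3.** *If $q$ is a trigonometric polynomial of degree at most $N$, then*
$$
\|E_jq'\|_{L^p(-\pi,\pi)}\le CN\|E_jq\|_{L^p(-\pi,\pi)},\qquad p=2,\infty,\quad0\le j\le N.
$$

*Proof.* The product $E_jq$ is an analytic function of $e^{i\tau}$ in the disc. Its $L^p$ norms on horizontal lines therefore do not increase with $\operatorname{Im}\tau\ge0$. Since $|E_j'/E_j|\le CN$ there,
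$$
\|E_j\,q(\cdot+\tau)\|_{L^p}\le C\|E_jq\|_{L^p}
$$
for $|\tau|=1/N$ with $\operatorname{Im}\tau\ge0$. Applying this to $\overline{q(\bar\tau)}$ covers the lower half of the circle. Cauchy's formula finishes the proof. ∎

**Lemma 4.** *For real $v\in H^2\cap H_0^1$,*
$$
\langle Av,v\rangle_W=\|(Wv)'\|^2-N^2\|\tilde\rho Wv\|^2. \tag{11}
$$
*If $Pv=0$, then, with $\sigma=\min(\rho^2-\tilde\rho^2)$,*
$$
\langle Av,v\rangle_W\ge(\sigma N^2-CN)\|v\|_W^2. \tag{12}
$$

*Proof.* Integration by parts gives (11). For (12), extend $v$ oddly and take all norms over $(-\pi,\pi)$. Write $v=2\operatorname{Re}v_+$, where $v_+$ has only frequencies greater than $N$. Then $h=v_+/E$ has only positive frequencies, and $Wv=2\operatorname{Re}(e^{iN\theta}h)$.

For a fixed smooth periodic $a$ and $n\ge0$, two integrations by parts give $\int ae^{i(2N\theta+nx)}=O((N+n)^{-2})$. Hence
$$
\left|\int ae^{2iN\theta}F\right|\le C_aN^{-1}\|F\|_{L^1}
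$$
whenever $F$ has no negative frequencies. Applying this to $F=h^2,\ hh',\ (h')^2$ yields
$$
\begin{aligned}
\|Wv\|^2&=2\|h\|^2+O(\|h\|^2/N),\\
\|\tilde\rho Wv\|^2&=2\|\tilde\rho h\|^2+O(\|h\|^2/N),\\
\|(Wv)'\|^2&=2\|iN\rho h+h'\|^2+O(N\|h\|^2+\|h'\|^2/N).
\end{aligned}
$$
With $p=\sqrt\rho\,h$, we have
$$
\|iN\rho h+h'\|^2=N^2\|\rho h\|^2+\|h'\|^2+4\pi N\sum_nn|\hat p(n)|^2 .
$$
Since $\sqrt\rho$ is analytic, $|\hat p(n)|\le Ce^{-c|n|}\|h\|$ for $n<0$. The last term is thus at least $-CN\|h\|^2$. Substitution into (11) gives (12). ∎

We turn to the Lyapunov analysis. In the variable $\zeta$, the closed loop is
$$
\zeta_t=-DA\zeta+\gamma Q_0\zeta+Bu+F,\qquad F_i=\gamma^{i-1}f_i(z).
$$
Triangularity gives $\|F\|\le\sqrt3\,\ell\|\zeta\|$. For pointwise $f$ it also gives $\|F\|_W\le\sqrt3\,\ell\|\zeta\|_W$.

Suppose that $\sigma>0$, that $f$ is pointwise, and that $\gamma=gN^2$. Put
$$
\hat A=\Pi AP,\qquad\Lambda=(1+\max\tilde\rho^2)N^2,\qquad J=(\Lambda+A)^{-1}(\Lambda+\hat A)\Pi .
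$$
Lemmas 2 and 3 give $\|\hat A\|_W=\|W^{-1}A\Pi^*W\|\le CN^2$, and (11) gives $\|(\Lambda+A)^{-1}\|_W\le N^{-2}$. Therefore
$$
PJ=P,\qquad J=J\Pi,\qquad\|J\|_W\le C,\qquad\|AJ\|_W\le CN^2 .
$$

Let $\xi=\Pi\zeta$ and $v=\zeta-J\xi$. Then $Pv=0$ and $\|\zeta\|_W\asymp\|\xi\|_W+\|v\|_W$. Since $\Pi A^kP=\hat A^k\Pi$, the control is $u=\gamma K(\hat A/\gamma)\xi$. With $\mathcal A(\mu)=Q_0-\mu D+BK(\mu)$, we obtain
$$
\begin{aligned}
\xi_t&=\gamma\mathcal A(\hat A/\gamma)\xi+\Pi F,\\
v_t&=-DAv+\gamma Q_0v-D(AJ-J\hat A)\xi+(I-J)(Bu+F).
\end{aligned}
$$
Choose $P_0\succ0$ with $P_0\mathcal A(0)+\mathcal A(0)^\top P_0=-2I_3$. We have $\|\mathcal A(\hat A/\gamma)-\mathcal A(0)\|_W\le C/g$ for $g\ge1$. Thus, for $g\ge g_0$ with $g_0$ large,
$$
\frac d{dt}\langle\xi,P_0\xi\rangle_W\le-\gamma\|\xi\|_W^2+C\ell\|\xi\|_W\|\zeta\|_W .
$$
Let $[v]^2=\sum_{i=1}^3\epsilon_1^{2i-2}\|v_i\|_W^2$. For $\epsilon_1=c/g$ with $c$ small, the dissipation (12) absorbs the coupling $\gamma Q_0v$. Young's inequality then gives
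$$
\frac d{dt}[v]^2\le-cN^2[v]^2+C_gN^2\|\xi\|_W^2+C_g\ell\|\zeta\|_W^2 .
$$
For small $\epsilon_2=\epsilon_2(g)>0$, the functional $\mathcal L=\langle\xi,P_0\xi\rangle_W+\epsilon_2[v]^2$ therefore satisfies
$$
c_g\|\zeta\|_W^2\le\mathcal L\le C_g\|\zeta\|_W^2,\qquad\dot{\mathcal L}\le(-c_gN^2+C_g\ell)\mathcal L . \tag{13}
$$

There is an unweighted version for general shapes with $\mathcal B$ invertible and any $f$ satisfying Assumption 1. Take $W=1$, $\xi=P\zeta$ and $v=\zeta-\xi$. Then
$$
\xi_t=\gamma\mathcal A(AP/\gamma)\xi+PF,\qquad v_t=-DAv+\gamma Q_0v+(I-P)(Bu+F).
$$
Here $\langle Av_i,v_i\rangle\ge N^2\|v_i\|^2$ and $\|u\|\le C\gamma\|\Pi\|\|\xi\|$. The two differential inequalities above hold again, with $C_gN^2\|\Pi\|^2\|\xi\|^2$ as the middle term of the second. Hence $\mathcal L=\|\Pi\|^2\langle\xi,P_0\xi\rangle+\epsilon_2[v]^2$ satisfies
$$
\dot{\mathcal L}\le(-c_gN^2+C_g\ell\|\Pi\|)\mathcal L . \tag{14}
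$$

For the instability results, return to Assumption 2 and let $\gamma\ge g_0N^2$ be arbitrary. Replace $f$ by a forcing $Bw(x)e^{st}$ with $\operatorname{Re}s\ge0$. Solving mode by mode and using the matrix determinant lemma gives a solution with $z_1=e^{st}R(s)w$, where
$$
R(s)=(s+d_1A)^{-1}\big(I-\Pi\,\Theta(s,A)P\big),\qquad
1-\Theta(s,\lambda)=\frac{\prod_{i=1}^3(s+d_i\lambda)}{\det(sI_3-\gamma\mathcal A(\lambda/\gamma))}. \tag{15}
$$
The matrix $\mathcal A(\mu)$ is Hurwitz on a complex disc $|\mu|\le\mu_0$. On this disc, $1-\Theta(s,\gamma\mu)$ is analytic and bounded uniformly in $s$ and $\gamma$. Its value at $\mu=0$ is $O(|s|/\gamma)$. Expand it in powers of $\mu$ and apply Lemma 3 repeatedly. For large $g_0$ and $q\in\mathcal T_N$, this gives
$$
\|E_j(1-\Theta(s,A))q\|_{L^p}\le C\min\Big\{1,\frac{|s|+N^2}\gamma\Big\}\|E_jq\|_{L^p},\qquad p=2,\infty. \tag{16}
$$
By duality, $\|\Pi\Theta P\|_W\le C$. Also, $\Pi\Theta Pw=\sum_jb_j\int_0^\pi h_jw$, where $h_j=\Theta(s,A)H_j$.

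**Lemma 5.** *We have $|h_j(y)|\le CN^2W(y)/W_j$. Given $r,C_1>0$, one can enlarge $g_0$ so that, for $|s|\le C_1N^2$,*
$$
|h_j(y)|+\frac{|h_j'(y)|}N\ge c_r\frac{W(y)}{W_j}\qquad\text{if }y\in[r,\pi-r],\ |y-m_j|\ge r. \tag{17}
$$
*The bound (17) also holds for $H_j$.*

*Proof.* By (6) and $\rho>0$, we have $|S'|/N+|S''|/N^2\ge cW$. At the points in (17), $|\mathcal K(m_j,y)|\ge\frac12\sin r$. So (10) gives (17) for $H_j$.

Next, (9) gives $\|E_jH_j\|_{L^\infty}\le C/W_j$. We have $|E_j|\ge cN^{-2}/W$ on $\mathbb R$, and $|E_j|\ge c_r/W$ at the points in (17). The upper bound now follows from (16). By (16) and Lemma 3, replacing $H_j$ with $h_j$ changes the left side of (17) by at most $C_r(1+C_1)g_0^{-1}W(y)/W_j$. ∎

We can now state the main result.

**Theorem 1.** *Consider (1), (2) under Assumptions 1 and 2. There are $g_0,N_0,c>0$, depending only on $\rho,D,Q_0,K$, such that the following holds for $N\ge N_0$.*

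**(a)** *Suppose that $|\tilde\rho|<\rho$ everywhere. Fix $g\ge g_0$ and take $\gamma=gN^2$. For every pointwise $f$ with $\ell\le c_gN^2$, estimate (3) holds with*
$$
\delta=c_gN^2,\qquad M=C_gN^4e^{\nu N}.
$$
*In particular, $c_gN^2\le\ell_{\rm pt}\le d_1(N+1)^2$.*

**(b)** *Suppose that $|\tilde\rho|>\rho$ somewhere. For every $\gamma\ge g_0N^2$ there is a real $a\in L^\infty(0,\pi)$ with $\|a\|_\infty\le e^{-cN}$ such that the closed loop with $f=Ba(x)z_1$ has an eigenvalue with positive real part. In particular, $\ell_{\rm pt}\le e^{-cN}$.*

**(c)** *If $\rho\equiv1$, then (4) holds with $\beta=\frac12$. Otherwise $\nu>0$ and $\|\Pi\|=e^{\nu N+o(N)}$, so (4) fails for every $\beta$ as $N\to\infty$. In that case, for fixed $g\ge g_0$ and $\gamma=gN^2$,*
$$
\ell_{\rm all}=e^{-\nu N+o(N)},
$$
*and every estimate (3) for $f=0$ has $M/\delta\ge e^{\nu N+o(N)}$.*

*Proof.* Part (a) follows from (5), (13), $\max W/\min W=e^{\nu N}$ and $|z|\le|\zeta|\le\gamma^2|z|$.

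For (b), write $R(x,y)$ for the continuous kernel of $R(s)$. We find two locations between which the round-trip gain $R(x,y)R(y,x)$ is exponentially large, and show that robustness forbids this.

*Step 1: a large value of the weighted kernel.* Let $x_*\in[-\pi,\pi]$ maximize $\arg\omega$. Since $\tilde\rho$ is odd, the maximum exceeds $\pi/4$. Hopf's lemma and the Cauchy–Riemann equations show that $(\log\omega)'(x_*)$ is real and negative. Hence $\tilde\rho'(x_*)<0$. Replacing $x_*$ by $-x_*$ if necessary, we have
$$
x_*\in(0,\pi),\qquad|\tilde\rho(x_*)|>\rho(x_*),\qquad\tilde\rho'(x_*)<0 .
$$
Choose $\omega_*$ with $\operatorname{Im}\omega_*=\tilde\rho(x_*)$ and $\rho(x_*)<\operatorname{Re}\omega_*<|\tilde\rho(x_*)|$. Then
$$
s_*=-d_1N^2\omega_*^2\quad\text{satisfies}\quad\operatorname{Re}s_*\ge cN^2 .
$$
All kernels below, and the functions $h_j$, are taken at $s=s_*$.

Put $\Psi(\tau)=\omega_*(\tau-x_*)-\Phi(\tau)+\Phi(x_*)$. Then $\Psi(x_*)=0$, $\Psi'(x_*)>0$ and $\operatorname{Im}\Psi''(x_*)>0$. For small $\epsilon>0$, it follows that
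$$
\operatorname{Im}\Psi(x+iy)\ge c\big((x-x_*)^2+y\big),\qquad|x-x_*|\le2\epsilon,\quad0\le y\le\epsilon .
$$
Let $\chi$ be a smooth cutoff supported in $(x_*-2\epsilon,x_*+2\epsilon)\subset(0,\pi)$ and equal to one on $[x_*-\epsilon,x_*+\epsilon]$. Extend $p=\chi e^{iN\Psi}$ with period $2\pi$. Deforming the latter interval into its upper semicircle gives
$$
\int_{-\pi}^\pi p^{(k)}(x)e^{inx}dx=O(e^{-cN}),\qquad 0\le k\le4,
$$
uniformly in $n\ge0$. Thus the part $p_-$ of $p$ with nonpositive frequencies is $O(e^{-cN})$ in $C^2$.

The function $v_+=E(p-p_-)$ has only frequencies greater than $N$. Set
$$
v(x)=v_+(x)-v_+(-x),\qquad w=(s_*+d_1A)v .
$$
Then $Pw=0$, so $R(s_*)w=v$. The function $Ep$ is a multiple of $\chi e^{iN\omega_*x}$, and $s_*-d_1\partial_x^2$ annihilates this exponential. Therefore $\|Ww\|_\infty=O(e^{-cN})$, whereas $|Wv|(x_*)=1+o(1)$. Consequently, there is $y_*$ with
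$$
\frac{W(x_*)}{W(y_*)}|R(x_*,y_*)|\ge e^{c_1N}, \tag{18}
$$
where $c_1>0$ is independent of $N$ and $\gamma$.

*Step 2: separating the two points.* Let $U(x)=R(x,y_*)W(x_*)/W(y_*)$ and $k=\sqrt{s_*/d_1}$, so that $\operatorname{Re}k\asymp|k|\asymp N$. By (15),
$$
d_1(k^2U-U'')=\frac{W(x_*)}{W(y_*)}\Big(\delta_{y_*}-\sum_nh_n(y_*)b_n\Big).
$$
By Lemma 5, this measure has total variation $O(N^2e^{CNr})$ on $|x-x_*|\le4r$. Variation of constants gives
$$
U(x_*+4r)+U(x_*-4r)=2\cosh(4kr)U(x_*)+O(N^2e^{CNr}).
$$
Fix $r>0$ sufficiently small in terms of $c_1$, with $[x_*-6r,x_*+6r]\subset(0,\pi)$. If $|x_*-y_*|\ge2r$, put $x^\circ=x_*$. Otherwise let $x^\circ$ be whichever of $x_*\pm4r$ has the larger $|U|$. Since $|\cosh(4kr)|\ge1$ and $W(x^\circ)\ge e^{-CNr}W(x_*)$, (18) gives
$$
|x^\circ-y_*|\ge2r,\qquad\frac{W(x^\circ)}{W(y_*)}|R(x^\circ,y_*)|\ge e^{c_1N/2}. \tag{19}
$$
The number $r$ does not depend on $N$ or $\gamma$. We now fix $g_0$ so that (17) holds for this $r$ at $s=s_*$.

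*Step 3: robustness bounds a trace.* Let $0<\ell\le1$. Suppose that no real $a$ with $\|a\|_\infty\le\ell$ produces an eigenvalue in $\operatorname{Re}s>0$. Fix such an $a$, and put $X(s)=aR(s)$. If $X(s)$ had a real eigenvalue $\varrho$ with $|\varrho|\ge1$, then the coefficient $a/\varrho$ would produce the closed-loop eigenvalue $s$. Hence, for $\operatorname{Re}s>0$, the spectrum of the compact operator $X(s)$ lies in
$$
\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).
$$

Let $\mathcal F$ be the conformal map of $\Omega$ onto the unit disc whose inverse is $p\mapsto2p/(1+p^2)$. Vesentini's theorem states that the spectral radius of a holomorphic operator-valued function is subharmonic [11, Section 6.4]. Thus the spectral radius $\psi(s)$ of $\mathcal F(X(s))$ is subharmonic and less than one.

For $\operatorname{Re}s\ge d_1\Lambda$, (11) and $\|\Pi\Theta P\|_W\le C$ give $\|X(s)\|_W\le CN^{-2}$. Hence $\psi\le\frac12$ there. The maximum principle for bounded subharmonic functions in a strip yields
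$$
\psi(s)\le1-\frac{\operatorname{Re}s}{2d_1\Lambda},\qquad0<\operatorname{Re}s\le d_1\Lambda .
$$
So $\psi(s_*)\le1-c$, and all eigenvalues $\varrho_n$ of $X(s_*)$ satisfy $|\varrho_n|\le C$. We order them by decreasing modulus, with algebraic multiplicity.

The operator $X(s_*)$ has norm at most $e^{CN}$ and differs from $a(s_*+d_1A)^{-1}$ by an operator of rank at most $N$. Its $(N+n)$th singular value is therefore at most $C/n^2$. Weyl's inequality bounds $|\varrho_1\cdots\varrho_n|$ by the product of the first $n$ singular values [12]. For $n\ge N^2$, it gives
$$
|\varrho_n|^n\le\frac{e^{CN^2}C^n}{((n-N)!)^2},\qquad\text{and hence}\qquad|\varrho_n|\le\frac C{n^2}.
$$
By Lidskii's theorem, the trace of a trace-class operator is the sum of its eigenvalues [12]. Thus $|\operatorname{tr}X(s_*)^2|\le CN^2$. Polarizing in $a$, we obtain, for real $a_1,a_2$ bounded by one,
$$
\left|\iint a_1(x)a_2(y)R(x,y)R(y,x)\,dx\,dy\right|\le CN^2\ell^{-2}. \tag{20}
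$$

*Step 4: conclusion of (b).* Let $x^\circ\in I_i$ and $y_*\in I_j$. These cells are disjoint. By (15), $R$ is the Green function of $s_*+d_1A$ minus
$$
\sum_n\big[(s_*+d_1A)^{-1}b_n\big](x)\,h_n(y).
$$
On each cell, the bracket is a combination of $1$ and $e^{\pm kx}$ with coefficients at most $e^{CN}$. It follows that the restrictions of $R(x,y)$, $R(y,x)$ and $h_j(x)$ to $I_i\times I_j$ have entire extensions bounded by $e^{CN}$ on the unit polydisc about $(m_i,m_j)$.

The cells have length $O(1/N)$. These functions and their pairwise products therefore agree in $C^1(I_i\times I_j)$ with their Taylor polynomials of degree $N$, up to $O(N^{-N/2})$. This error is negligible compared with every $e^{-CN}$.

Take $a_1,a_2$ in (20) to be Legendre polynomials scaled to $I_i,I_j$ and extended by zero. Summing the Legendre expansion of the Taylor polynomial gives
$$
|R(x,y)R(y,x)|\le N^C\ell^{-2}\quad\text{on }I_i\times I_j .
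$$
Markov's inequality states that $\sup_I|q'|\le2N^2|I|^{-1}\sup_I|q|$ for polynomials of degree at most $N$. Together with (19), it gives a square $I'\times I''\subset I_i\times I_j$ of side $N^{-4}$ on which $|R(x,y)|\ge ce^{c_1N/2}W_j/W_i$. Hence
$$
|R(y,x)|\le N^C\ell^{-2}e^{-c_1N/2}\,W_i/W_j,\qquad(x,y)\in I'\times I''. \tag{21}
$$

On this square, $(s_*-d_1\partial_y^2)R(y,x)=-h_j(x)$. Integrating against a rescaled smooth bump of integral one in $I''$ shows that $h_j$ obeys the bound (21) on $I'$, with a larger $C$. By Markov's inequality on $I'$, so does $h_j'$.

Comparison with (17) gives $\ell^2\le N^Ce^{-c_1N/2}$. For large $N$, this is false when $\ell=e^{-c_1N/5}$. The supposition of Step 3 therefore fails for that $\ell$, which proves (b).

*Proof of (c).* If $\rho\equiv1$, then $W=1$ and $\|\sum_ju_jb_j\|^2=(\pi/N)\sum_j u_j^2$. Hence $\Sigma_N\le N\|\Pi\|^2\le CN$.

Otherwise $\nu>0$, and Lemma 2 gives $\|\Pi\|\le Ce^{\nu N}$. Apply (17) to $H_j$, with $m_j$ near a minimum of $V$ and $y$ an interior point arbitrarily near a maximum. Since
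$$
\|\Pi\|\ge|I_j|^{1/2}\|H_j\|\ge cN^{-1}\big(|H_j(y)|+|H_j'(y)|/N\big),
$$
we obtain $\|\Pi\|=e^{\nu N+o(N)}$. The lower bound on $\ell_{\rm all}$ follows from (14).

Every $q\in\operatorname{span}\{b_j\}$ satisfies $\|A^{-1}q\|\ge cN^{-2}\|q\|$. Indeed, multiplying $q$ by a rescaled smooth bump in each cell gives $q_1$ with $\langle q,q_1\rangle\ge c\|q\|^2$ and $\|Aq_1\|\le CN^2\|q\|$. Also, $\Theta(0,\lambda_n)\ge\frac12$ for $n\le N$ when $g_0$ is large. Thus (15) gives
$$
\|R(0)\|\ge cN^{-2}\|\Pi\|-C=e^{\nu N+o(N)} .
$$
Choose a real unit vector $w$ attaining this norm, and let $q=R(0)w$. The map $f(z)=Bw\langle z_1,q\rangle/\|q\|^2$ has Lipschitz constant $1/\|R(0)\|$ and produces an equilibrium with $z_1=q$. This bounds $\ell_{\rm all}$ from above. Finally, integrating the closed-loop semigroup for $f=0$ over time gives $\|R(0)\|\le M/\delta$. ∎

**Remark 2.** The feasibility proof in [1] fixes a large $N$ and then increases $\gamma$. Part (b) covers that regime, so no refinement of the LMIs can extend [1, Theorem 1] to these densities. Part (c) shows that the exponent $\nu$ in the overshoot in (a) is optimal for (2).

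The next result concerns general shapes. Its negative part applies to every controller.

**Theorem 2.** *Drop Assumption 2, and allow the shapes to depend on $N$.*

**(a)** *Suppose that $\mathcal B$ is invertible and (4) holds with some $\beta<2$. Fix a sufficiently large $g$. For any $\ell,\delta>0$ and all large $N$, the law (2) with $\gamma=gN^2$ achieves (3) for every $f$ satisfying Assumption 1.*

**(b)** *There are shapes with $\mathcal B=I_N$ that satisfy (4) with $\beta=2$, and for which (1) with $f=5d_1B|z_1|$ cannot be stabilized by any control, for any $N\ge1$.*

*Proof.* In (a), $\|\Pi\|\le(1+\Sigma_N)^{1/2}=o(N^2)$, so the claim follows from (14).

For (b), let $n=N+2$ and take
$$
b_1=\varphi_1+2n^2\varphi_{N+1},\qquad b_j=\varphi_j\quad(2\le j\le N).
$$
Then $\mathcal B=I_N$ and $\Sigma_N=4n^4\le21\lambda_{N+1}^2$. The function
$$
\psi=\sin x\,\Big(1+\frac{\cos nx}{n^2}\Big)=\sin x+\frac{\sin(N+3)x-\sin(N+1)x}{2n^2}
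$$
is orthogonal to every $b_j$, and $\psi\ge\frac89\sin x$. From $|\sin nx|\le n\sin x$ we get $|\psi''+\psi|\le3\sin x$, hence $|\psi''|\le5\psi$. For every control,
$$
\frac d{dt}\langle z_1,\psi\rangle=d_1\langle z_1,\psi''\rangle+5d_1\langle|z_1|,\psi\rangle\ge0 .
$$
No solution with $\langle z_1(0),\psi\rangle>0$ can tend to zero. ∎

## IV. Examples

Take $\rho=1+\varepsilon\cos kx$ with an integer $k\ge1$ and $0\le\varepsilon<1$. Then $\tilde\rho=\varepsilon\sin kx$, $\min(\rho-|\tilde\rho|)=1-\sqrt2\,\varepsilon$ and $\nu=2\varepsilon/k$. For $\gamma=gN^2$ with fixed large $g$, Theorem 1 gives the following.

| Grading | Condition (4) | $\ell_{\rm all}$ | $\ell_{\rm pt}$ |
|---|---|---|---|
| $\varepsilon=0$ | holds | order $N^2$ | order $N^2$ |
| $0<\varepsilon<1/\sqrt2$ | fails | $e^{-2\varepsilon N/k+o(N)}$ | order $N^2$ |
| $1/\sqrt2<\varepsilon<1$ | fails | $e^{-2\varepsilon N/k+o(N)}$ | at most $e^{-cN}$ |

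In general, the threshold cannot be expressed through the ratio of cell lengths. For $0<r<1$, the density
$$
\rho=\operatorname{Re}\left(\frac{1+re^{ix}}{1-re^{ix}}\right)^{1/2}
$$
falls under Theorem 1(a), although $\rho(0)/\rho(\pi)=(1+r)/(1-r)$ is arbitrarily large. In the other direction, let
$$
\rho=1+\varepsilon\sum_{k=0}^n\frac{(-1)^k\cos(2k+1)x}{2k+1}.
$$
Then $|\rho-1|\le C\varepsilon$ with an absolute constant $C$, while $\tilde\rho(\pi/2)=\varepsilon\sum_{k\le n}(2k+1)^{-1}$ is unbounded in $n$. Theorem 1(b) therefore applies to some partitions whose cell lengths agree to within any prescribed percentage.

## V. Conclusion

For analytically graded indicator actuators, the robustness of the high-gain modal law to pointwise nonlinearities changes from order $N^2$ to exponentially small as $\max|\tilde\rho|/\rho$ passes through one. For general shapes, the optimal exponent in the growth condition is two.

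The density threshold is a property of the law (2). Other feedbacks may behave differently: for a scalar equation, the interpolant-based feedback of [6] requires only sufficiently fine resolution and a suitable gain. We have not settled the borderline case $\max|\tilde\rho|/\rho=1$, or whether the destabilizing term in Theorem 1(b) can be replaced by a nonlinearity independent of $x$.
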